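# Repeated improvement of estimators of order restricted location/scale parameters under the generalized Pitman nearness criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which equivariant estimators of two ordered location/scale parameters can be obtained from a given one by finitely many improvements under the generalized Pitman nearness criterion. Each improvement must hold at every parameter value and for every bowl-shaped loss. In any bivariate model, an improvement can at most triple the posterior median bias. If the initial estimator can be improved with some margin, this is the only obstruction, and the number of steps is logarithmic in the worst ratio of the two biases. For the usual Pitman nearest equivariant estimator, we obtain an integral test for the estimators that can be approached and find the number of steps up to an additive constant. Three improvements lead from each of its known one-sided truncations, including the restricted MLE of a normal mean, back to the usual estimator.

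**Keywords:** Generalized Pitman nearness (GPN); Equivariant estimator; Intransitivity; Posterior median; Restricted parameter space.

## 1. Introduction

Two parameters are often known to be ordered, as with the mean responses to a lower and a higher dose. One way to judge an estimator that uses this information is Pitman's (1937) criterion, which asks whether it is nearer to the estimand than its competitor more than half of the time. Nayak (1990) and Kubokawa (1991) studied equivariant estimation under the version with a general loss, the GPN criterion.

Pitman nearness under an order restriction was studied by Gupta and Singh (1992) and Chang et al. (2017) for normal means, and by Ma and Liu (2014) for gamma scale parameters. Garg and Misra (2022) treated a general bivariate model. They showed that truncating an equivariant estimator to a range of conditional medians improves it for all bowl-shaped losses at once. In particular, they improved the unrestricted Pitman nearest location/scale equivariant estimator (PNLEE/PNSEE). We ask where one can end up if the improved estimator is improved again, and so on.

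Under a risk criterion, repeated improvement gives nothing beyond a single improvement. Pitman nearness, however, is not transitive (Pitman (1937), Blyth (1972), Robert et al. (1993)). Liu and Zhou (2026) recently discussed cycles of equivariant estimators of several unrestricted scale parameters. Efron (1975), David and Salem (1991) and Yoo and David (1995) constructed shrinkage improvements of median unbiased estimators. These studies concern single comparisons or particular cycles, and we know of no description of the transitive closure of Pitman domination.

The closest analogue is in voting theory. McKelvey (1976) showed that, with Euclidean preferences and no majority equilibrium, successive majority votes can lead from any point to any other. Here each step must win for a continuum of distributions and losses simultaneously, and the attainable set is often far from everything.

Our main results are the following.

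1. The number of improvements needed to approach one estimator from another is at least $\log_3\Gamma$, where $\Gamma$ is the worst ratio of their posterior median biases. Under a margin condition it is at most $\log_2\Gamma+5$ (Theorem 3.1.1).
2. From the PNLEE, in a class of models containing all the non-degenerate examples of Garg and Misra (2022), the number is $\log_3(1+J)+O(1)$ for an explicit integral $J$ (Theorem 3.1.2).
3. Exactly three improvements are needed to return from a one-sided truncation of the PNLEE to the PNLEE (Theorem 3.1.3).
4. For a bivariate normal distribution with $\rho\sigma_2\ne\sigma_1$, the estimators $X_1-\xi(X_2-X_1)$ obtainable from $X_1$, or from the restricted MLE, are exactly those with $\int_0^\infty\min\{1,|\xi(t)|\}\,dt<\infty$. Each of them is obtainable from every other (Theorem 3.1.4).

Two ideas in the proofs come from earlier work. Jafari Jozani et al. (2012, Remark 4) observed that an improvement survives random mixing with a small proportion of a worse estimator. The gain from very small displacements underlies Efron's construction.

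Section 2 contains definitions and two standard tools. Sections 3 and 4 treat location and scale parameters, respectively. Section 5 describes the limits of the results.

## 2. Notations, Definitions and Preliminary Results

Let $(X_1,X_2)$ have Lebesgue density $f(x_1-\theta_1,x_2-\theta_2)$, where $f$ is known and $\boldsymbol\theta\in\Theta_0=\{\theta_1\le\theta_2\}$. Put
$$Z_i=X_i-\theta_i,\quad Z=Z_1,\quad U=Z_2-Z_1,\quad \lambda=\theta_2-\theta_1,\quad D=X_2-X_1=\lambda+U.$$
Let $F_i$ be the distribution function of $Z_i$. An equivariant estimator of $\theta_1$ has the form $\delta_\psi=X_1-\psi(D)$ with $\psi$ Borel, and we identify it with $\psi$. The PNLEE is the constant $m_0$, the median of $Z$.

The density $p_\lambda(z,t)=f(z,z+t-\lambda)$ of $(Z,D)$ is continuous in $\lambda$ as an element of $L^1(\mathbb R^2)$. Also, $P_\lambda[Z=h(D)]=0$ for every Borel $h$. Inside expectations, functions of $t$ are evaluated at $D$.

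Let $\mathcal W$ be the class of functions $W:\mathbb R\to[0,\infty)$ with $W(0)=0$ that decrease strictly on $(-\infty,0)$ and increase strictly on $(0,\infty)$. For $W\in\mathcal W$,
$$GPN_W(\xi,\psi;\lambda)=P_\lambda[W(Z-\xi)<W(Z-\psi)]+\tfrac12P_\lambda[W(Z-\xi)=W(Z-\psi)].$$
As usual, $\xi$ is *nearer* than $\psi$ if this is at least $1/2$ for all $\lambda$ and larger for some $\lambda$. Our improvements satisfy a stronger requirement.

**Definition 2.1.** Write $\psi\to\xi$ if $GPN_W(\xi,\psi;\lambda)>1/2$ for all $\lambda\ge0$ and all $W\in\mathcal W$. A *chain* of length $n$ from $\psi$ is a sequence $\psi=\psi_0\to\psi_1\to\dots\to\psi_n$ of non-randomized equivariant estimators.

Let $N^*(\psi,\xi)$ be the least length of a chain from $\psi$ with $\psi_n=\xi$. Let $N(\psi,\xi)$ be the least $n$ such that, for every $\eta>0$, some chain of length $n$ from $\psi$ satisfies
$$\sup_{\lambda\ge0}P_\lambda[\,|\psi_n-\xi|>\eta\,]\le\eta .$$
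Either number may be infinite, and $N\le N^*$.

For bounded Borel $s$, define
$$G_s^\psi(\lambda)=E_\lambda[s\,\operatorname{sgn}(Z-\psi)].$$
This is linear in $s$ and continuous in $\lambda$. Let $\mathcal S=\{s:|s|\le1\}$.

**Definition 2.2.** For a probability measure $\pi$ on $[0,\infty)$, the *posterior median bias* of $\psi$ is
$$B_\pi(\psi)=E_\pi\big|\,2P_\pi[\delta_\psi>\theta_1\mid D]-1\big|=\sup_{s\in\mathcal S}\int G_s^\psi\,d\pi .$$
Let $\Gamma(\psi,\xi)$ be the least $\Gamma\ge1$ such that $B_\pi(\xi)\le\Gamma B_\pi(\psi)$ for all $\pi$. It is infinite if no such number exists.

Thus $B_\pi$ vanishes exactly at posterior medians, whose role in Pitman nearness was described by Ghosh and Sen (1991).

For a pair $\psi,\xi$ we always write $\chi=\operatorname{sgn}(\xi-\psi)$ and
$$R_{\psi,\xi}(\lambda)=E_\lambda|\operatorname{sgn}(Z-\psi)-\operatorname{sgn}(Z-\xi)|=G^\psi_\chi(\lambda)-G^\xi_\chi(\lambda).\tag{2.1}$$
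This is twice the probability that the two estimates fall on opposite sides of $\theta_1$. The two expressions in (2.1) give
$$|G_s^\psi-G_s^\xi|\le\|s\|_\infty R_{\psi,\xi},\qquad |B_\pi(\psi)-B_\pi(\xi)|\le\int R_{\psi,\xi}\,d\pi\le B_\pi(\psi)+B_\pi(\xi).\tag{2.2}$$

**Definition 2.3.** A *margin* is a continuous function $w:[0,\infty)\to(0,\infty)$ such that, for each $T$, $P_\lambda[|D|\le T]=o(w(\lambda))$ as $\lambda\to\infty$. An estimator $\psi$ *has a margin* if $G_s^\psi$ is a margin for some $s\in\mathcal S$.

Positive constants are margins. So are positive multiples, finite minima and continuous majorants of margins.

**Proposition 2.1** (Dvoretzky, Wald and Wolfowitz (1951)). Let $I$ be a bounded interval and $\mathcal F$ a finite subset of $L^1(I)$. Let $r_1,\dots,r_K$ be non-negative Borel functions with sum one. Then $I$ has a Borel partition $E_1,\dots,E_K$ such that $\int_{E_j}g=\int_Ir_jg$ for all $j$ and all $g\in\mathcal F$.

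By adding the indicators of the sets $\{r_j=0\}$ to $\mathcal F$ and reassigning null sets, we may also require $E_j\subset\{r_j>0\}$.

The next result is a standard form of the minimax theorem.

**Proposition 2.2.** If $\int\phi\,d\pi\le B_\pi(\psi)$ for all finitely supported $\pi$, then $G_s^\psi\ge\phi$ for some $s\in\mathcal S$.

*Proof.* The set $\mathcal S$ is convex and weak\* compact in $L^\infty$, and each map $s\mapsto G_s^\psi(\lambda)$ is weak\* continuous. It therefore suffices to satisfy the inequality at finitely many points $\lambda_k$. If this were impossible, we could strictly separate the compact convex set $\{(G_s^\psi(\lambda_k))_k:s\in\mathcal S\}$ from the orthant $\{x:x_k\ge\phi(\lambda_k)\text{ for all }k\}$. The separating vector is non-negative. After normalization it gives a $\pi$ with $B_\pi(\psi)<\int\phi\,d\pi$. ∎

## 3. Chains of Improvements for Restricted Location Parameters

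We begin with four lemmas, which hold for every $f$.

**Lemma 3.1.** For each $W\in\mathcal W$ there is a symmetric function $c_W(a,b)$ that lies between $a$ and $b$, is 1-Lipschitz in the maximum norm, and satisfies $c_W(a+x,b+x)=c_W(a,b)+x$ and
$$2GPN_W(\xi,\psi;\lambda)-1=E_\lambda[\chi\operatorname{sgn}(Z-c_W(\psi,\xi))].\tag{3.1}$$
Consequently,
$$G_\chi^\xi\le 2GPN_W(\xi,\psi;\cdot)-1\le G_\chi^\psi.\tag{3.2}$$

*Proof.* For $a\le b$, let $H(z)=W(\max\{z-a,0\})-W(\min\{z-b,0\})$. This function is strictly increasing in $z$ and non-increasing in $a$ and $b$. It is negative for $z<a$ and positive for $z>b$. Put $c_W(a,b)=c_W(b,a)=\inf\{z:H(z)>0\}$. Then $c_W$ is translation equivariant and non-decreasing in each argument, hence 1-Lipschitz. For $a<b$, $H(z)$ has the sign of $W(z-a)-W(z-b)$. This gives (3.1), and (3.2) follows. ∎

**Lemma 3.2.** If $GPN_W(\xi,\psi;\lambda)\ge1/2$ for all $\lambda$ and all losses $W(x)=\max\{Mx,-x\}$, $M>0$, then $B_\pi(\xi)\le3B_\pi(\psi)$ for all $\pi$.

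*Proof.* For these losses and $a\le b$, $c_W(a,b)=(Ma+b)/(M+1)$. Let $M\to0$ and $M\to\infty$ in (3.1) and add the two limits. This gives $G_\chi^\psi+G_\chi^\xi\ge0$. Hence $R_{\psi,\xi}\le2G_\chi^\psi$ by (2.1), and (2.2) gives the result. ∎

To construct chains, we first allow randomization and infinitesimal displacements. A *scheme* of length $n$ from $\psi$ consists of finitely many *paths* $j=1,\dots,K$. Path $j$ has

- a Borel weight $r_j(t)\ge0$, with $\sum_jr_j=1$;
- Borel functions $h_{j,0}=\psi,h_{j,1},\dots,h_{j,n}$, called its sites;
- directions $d_{j,1},\dots,d_{j,n}\in\{-1,1\}$, with $d_{j,i}(h_{j,i}-h_{j,i-1})\ge0$ on $\{r_j>0\}$.

The *gain* at step $i$ is
$$g_i(\lambda,W)=\sum_jE_\lambda\big[r_j\,d_{j,i}\operatorname{sgn}\big(Z-c_W(h_{j,i-1},h_{j,i})\big)\big].$$
The scheme is *profitable* if there is a margin $w$ with $g_i(\lambda,W)\ge w(\lambda)$ for all $i$, $\lambda$ and $W$.

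**Lemma 3.3.** Consider a profitable scheme of length $n$ from $\psi$, and let $0<\eta<1$.

(a) If the paths ending at $\xi$ have total weight at least $1-\eta$ for all $t$, then some chain of length $n$ from $\psi$ satisfies $\sup_\lambda P_\lambda[|\psi_n-\xi|>\eta]\le2\eta$.

(b) If every path ends at $\xi$ and uses both directions, then $N^*(\psi,\xi)\le n$.

*Proof.* We may assume $w\le\eta$. Choose numbers $o_{j,i}\in[-1,1]$ with $o_{j,0}=0$ and $\operatorname{sgn}(o_{j,i}-o_{j,i-1})=d_{j,i}$. In case (b), choose them with $o_{j,n}=0$ as well. Put $h^\varepsilon_{j,i}=h_{j,i}+\varepsilon o_{j,i}$. For $\varepsilon>0$, the difference $h^\varepsilon_{j,i}-h^\varepsilon_{j,i-1}$ has sign $d_{j,i}$ on $\{r_j>0\}$.

Let $\mathcal C$ be the set of 1-Lipschitz functions $c:\mathbb R^2\to\mathbb R$ with $c(0,0)=0$. It is compact under locally uniform convergence and contains every $c_W$. Fix $m\in\mathbb Z$, and for $t\in I_m=[m,m+1)$ define
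$$k_{j,i}^{\lambda,c,\varepsilon}(t)=\frac1{w(\lambda)}\int\operatorname{sgn}\big(z-c(h^\varepsilon_{j,i-1}(t),h^\varepsilon_{j,i}(t))\big)p_\lambda(z,t)\,dz,\qquad k^\lambda(t)=\frac1{w(\lambda)}\int p_\lambda(z,t)\,dz .$$
These elements of $L^1(I_m)$ depend continuously on $(\lambda,c,\varepsilon)$, by the continuity of $p_\lambda$ and dominated convergence. Their norms are at most $P_\lambda[D\in I_m]/w(\lambda)$, which tends to zero as $\lambda\to\infty$. They therefore extend continuously to the compact space $[0,\infty]\times\mathcal C\times[0,1]$. In particular, they form a totally bounded set $\mathcal K_m\subset L^1(I_m)$.

Put $\gamma_m=2^{-|m|}/(10K)$. By uniform continuity, choose $\varepsilon_m\in(0,\eta]$ such that
$$\|k_{j,i}^{\lambda,c,\varepsilon_m}-k_{j,i}^{\lambda,c,0}\|_{L^1(I_m)}\le\gamma_m\quad\text{for all }j,i,\lambda,c .$$
Apply Proposition 2.1 to a finite $\gamma_m$-net of $\mathcal K_m$. This gives a partition $(E_{j,m})_j$ of $I_m$ with $E_{j,m}\subset\{r_j>0\}$ and
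$$\Big|\int_{I_m}(1_{E_{j,m}}-r_j)\,k\Big|\le\gamma_m\quad\text{for all }k\in\mathcal K_m.\tag{3.3}$$

Define $\psi_i=h_{j,i}^{\varepsilon_m}$ on $E_{j,m}$. Then $\psi_0=\psi$, and by (3.1),
$$|2GPN_W(\psi_i,\psi_{i-1};\lambda)-1-g_i(\lambda,W)|\le w(\lambda)\sum_m2K\gamma_m=0.6\,w(\lambda).$$
Hence $\psi_{i-1}\to\psi_i$. In case (b), $\psi_n=\xi$. In case (a), $|\psi_n-\xi|\le\eta$ except on the sets $E_{j,m}$ belonging to paths that do not end at $\xi$. By (3.3) with $k=k^\lambda$, these sets have total probability at most $\eta+0.3w(\lambda)\le2\eta$. ∎

**Remark 3.1.** The intermediate estimators can be taken continuous. The functions $k^\lambda$ are uniformly integrable on each $I_m$. So, by the theorems of Lusin and Tietze, $\psi_1,\dots,\psi_{n-1}$ agree with continuous functions outside a set $E$ with $P_\lambda[D\in E]\le w(\lambda)/10$ for all $\lambda$. The replacement changes each $2GPN_W-1$ by at most $0.2w(\lambda)$.

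We usually build a scheme one step at a time, splitting the existing paths proportionally. The *mass* at a site is the total weight of the paths currently there. There are two operations.

- To *hold* mass $q$ at $h$ with direction $s\in\mathcal S$ is to keep it at $h$ and give the shares $(1\pm s)/2$ the directions $\pm1$. This contributes $G^h_{qs}$ to the gain.
- To *move* mass $q$ from $h$ to $h'$ is to send it to $h'$ and assign directions in the same way, with $s=\operatorname{sgn}(h'-h)$. This contributes $E_\lambda[qs\operatorname{sgn}(Z-c_W(h,h'))]$, which is at least $G^{h'}_{qs}$.

Here $q$ may depend on $t$. Mass that is not mentioned is held with direction $0$ and contributes nothing. A scheme from $\psi$ *transfers* $p$ to $\xi$ if it ends with constant masses $p$ at $\xi$ and $1-p$ at $\psi$.

**Lemma 3.4.** Suppose that $\psi$ has a margin and that a profitable scheme of length $n$ from $\psi$ transfers $p\in(0,1)$ to $\xi$. Put $k=\lceil\log_2(1/p)\rceil$. Then $N(\psi,\xi)\le n+k$. If $\xi$ also has a margin, then $N^*(\psi,\xi)\le n+k+4$.

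*Proof.* Let $G^\psi_{s_0}$ be a margin, and let $0\le q\le p$ with $p+q<1$. Move mass $q$ from $\psi$ to $\xi$. Hold mass $q$ at $\xi$ with direction $-\chi$, and hold mass $1-p-q$ at $\psi$ with direction $s_0$. The gain is at least
$$qG_\chi^\xi-qG_\chi^\xi+(1-p-q)G^\psi_{s_0},$$
which is a margin. So one step can double the transferred mass, as long as it stays below one. In $k$ steps we can therefore transfer any $p'\in[p,1)$. Lemma 3.3(a) gives the first assertion.

Now let $G^\xi_{s_1}$ be a margin, and take $p'>1/2$. In one further step, move the remaining mass $1-p'$ to $\xi$. Of the mass already at $\xi$, hold $1-p'$ with direction $-\chi$ and $2p'-1$ with direction $s_1$. The gain is at least $(2p'-1)G^\xi_{s_1}$.

Finally, add three steps at the site $\xi$ by splitting every path into six. For $d=\pm1$, each of the direction sequences $(-d,d,d)$, $(d,-d,d)$ and $(d,d,-d)$ receives the share $(1+ds_1)/6$. Each of the three gains equals $G^\xi_{s_1}/3$. Every path now uses both directions, so Lemma 3.3(b) applies. ∎

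### 3.1. Estimation of the Smaller Location Parameter $\theta_1$

**Theorem 3.1.1.** Let $f$, $\psi$ and $\xi$ be arbitrary, and put $\Gamma=\Gamma(\psi,\xi)$.

(i) $N(\psi,\xi)\ge\log_3\Gamma$.

(ii) If $\psi$ has a margin, then $N(\psi,\xi)\le\log_2\Gamma+5$.

(iii) If both $\psi$ and $\xi$ have margins, then $N^*(\psi,\xi)\le\log_2\Gamma+9$. In particular, a chain then leads from $\psi$ to $\xi$ if and only if $\Gamma<\infty$.

*Proof.* (i) Let $n=N(\psi,\xi)<\infty$, and take a chain as in Definition 2.1. Lemma 3.2 gives $B_\pi(\psi_n)\le3^nB_\pi(\psi)$. Also,
$$R_{\psi_n,\xi}(\lambda)\le2\eta+2P_\lambda[|Z-\xi|\le\eta].$$
Letting $\eta\to0$ and using (2.2), we get $B_\pi(\xi)\le3^nB_\pi(\psi)$.

(ii) and (iii). Let $\Gamma<\infty$, and let $G^\psi_{s_0}$ be a margin. By (2.2), $\int R_{\psi,\xi}\,d\pi\le2\Gamma B_\pi(\psi)$ for all $\pi$. Proposition 2.2 gives $s\in\mathcal S$ with $2\Gamma G_s^\psi\ge R_{\psi,\xi}$.

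Put $p=1/(5\Gamma)$. Move mass $p$ from $\psi$ to $\xi$. Hold masses $p$, $2/5$ and $1/5$ at $\psi$ with directions $-\chi$, $s$ and $s_0$, respectively. By (2.1), the gain is at least
$$-pR_{\psi,\xi}+\tfrac25G_s^\psi+\tfrac15G_{s_0}^\psi\ge\tfrac15G_{s_0}^\psi .$$
Apply Lemma 3.4 with $n=1$, noting that $1+\lceil\log_2(5\Gamma)\rceil\le\log_2\Gamma+5$. ∎

**Corollary 3.1.1.** We have $N(\psi,\xi)<\infty$ for every $\xi$ if and only if $b=\inf_\pi B_\pi(\psi)>0$. In that case, $N(\psi,\xi)\le\log_2(1/b)+5$ for every $\xi$.

*Proof.* If $b>0$, Proposition 2.2 gives $s$ with $G_s^\psi\ge b$. So $\psi$ has a margin, and $\Gamma\le1/b$. Conversely, take a constant $\xi$ with $F_1(\xi)\ne1/2$. Then $B_\pi(\xi)\ge|1-2F_1(\xi)|$ for all $\pi$, and Theorem 3.1.1(i) gives $b>0$. ∎

We now make the criterion explicit for the PNLEE, under the following assumption.

**Assumption A.** $Z_2=(1-a)Z_1+V$, where $a\ne0$, $V$ is independent of $Z_1$, and both $V$ and $Z_1$ are integrable. The density $f_V$ of $V$ has bounded variation. The density $f_1$ of $Z_1$ is positive and Lipschitz near $m_0$.

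Independent observations correspond to $a=1$. In general, $D=\lambda+V-aZ$. Define
$$J(\xi)=\int_0^\infty\big|F_1(\xi(t))-\tfrac12\big|\,dt .$$
Under Assumption A, $J(\xi)$ is finite exactly when $\int_0^\infty\min\{1,|\xi(t)-m_0|\}\,dt$ is finite.

Subtracting $m_0$ from both observations and from every $\psi$, we take $m_0=0$ in the next lemma and in the proofs that follow. Then $E\operatorname{sgn}Z=0$. Constants $C,C_1,C_2$ depend only on $f$.

**Lemma 3.1.1.** Suppose that Assumption A holds and $J(\xi)<\infty$. There is a function $r:\mathbb R\to(0,1]$ with $r(t+x)\le e^{|x|}r(t)$ for all $t,x$ and with the following properties.

(a) On $[0,\infty)$, $r$ is a margin and $R_{0,\xi}(\lambda)+P_\lambda[|\xi|>1]\le9r(\lambda)$. Moreover, $\int r\le C(1+J(\xi))$.

(b) The function $w(\lambda)=E\,r(\lambda+V)$ is a margin, $R_{0,\xi}\le C_1w$, and some $s\in\mathcal S$ satisfies $G_s^0\ge w/\{C_2(1+J(\xi))\}$.

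In particular, the PNLEE has a margin.

*Proof.* (a) Let $A_t$ be the interval between $0$ and $\xi(t)$ if $|\xi(t)|\le1$, and let $A_t=\mathbb R$ otherwise. Then $P[Z\in A_t]\le C|F_1(\xi(t))-1/2|$. Put $\phi(\lambda)=P_\lambda[Z\in A_D]$ and $\tau(x)=P[U\le-x]$. We have $R_{0,\xi}+P_\lambda[|\xi|>1]\le3\phi$ and
$$\phi(\lambda)\le\tau(\lambda)+\int_0^\infty\!\!\int_{A_t}f_1(z)f_V(t-\lambda+az)\,dz\,dt .$$
For every $x$, the sum $\sum_{j\ge0}\sup_{\lambda\in[j,j+1]}f_V(x-\lambda)$ is at most one plus the total variation of $f_V$. Also $\sum_j\tau(j/2)<\infty$, since $E|U|<\infty$. Hence the numbers $b_j=\sup_{[j,j+1]}\phi$ satisfy $\sum_jb_j\le C(1+J(\xi))$.

Fix a summable sequence $u_j\in(0,1]$, depending only on $f$, with $\tau(j/2)=o(u_j)$. Put
$$r(t)=\sup_{j\ge0}\max\{u_j,b_j\}e^{-|t-j|}.$$
Then $\int r\le2\sum_j(u_j+b_j)$, and $r\ge e^{-1}\max\{u_j,b_j\}$ on $[j,j+1]$. On that interval, $P_\lambda[|D|\le T]\le\tau(j/2)$ once $j\ge2T$. This proves (a).

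(b) The function $w$ is continuous and $w\ge r\,Ee^{-|V|}$, which gives the first two claims. For integrable $q\ge0$, let $\hat q(t)=-\operatorname{sgn}(a)\int_{-\infty}^tq$. By independence, $E[\hat q(\lambda+V)\operatorname{sgn}Z]=0$. Therefore
$$G^0_{\hat q}(\lambda)=E\big[\{\hat q(\lambda+V-aZ)-\hat q(\lambda+V)\}\operatorname{sgn}Z\big]=E\Big|\int_V^{V-aZ}q(\lambda+x)\,dx\Big| .\tag{3.4}$$
For $q=r$, this is at least $w(\lambda)E[1-e^{-|aZ|}]$. Take $s=\hat r/\int r$. ∎

**Theorem 3.1.2.** Under Assumption A, $N(m_0,\xi)<\infty$ if and only if $J(\xi)<\infty$, and then
$$\big|N(m_0,\xi)-\log_3(1+J(\xi))\big|\le C .$$
If $\xi$ has a margin, the same statements hold for $N^*$.

*Proof.* Write $J=J(\xi)$, $\Gamma=\Gamma(0,\xi)$ and $R=R_{0,\xi}$.

*Lower bound.* Let $\pi$ be uniform on $[0,T]$. Since $E\operatorname{sgn}Z=0$,
$$TB_\pi(0)=\sup_{s\in\mathcal S}E\Big[\operatorname{sgn}Z\Big(\int_U^{U+T}s-\int_0^Ts\Big)\Big]\le2E|U| .$$
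By (2.2), it follows that $\int_0^\infty R\le4\Gamma E|U|$. On the other hand,
$$\int_0^\infty R=2E\int_U^\infty1\{Z\text{ lies between }0\text{ and }\xi(t)\}\,dt\ge2J-2E|U| .$$
Thus $1+J\le(1+3E|U|)\Gamma$. Theorem 3.1.1(i) gives the lower bound, including the case $J=\infty$.

*Upper bound.* We place mass symmetrically near $0$ so that the available gain nearly triples at each step. We then use this gain to transfer a fixed mass to $\xi$.

Take $r,w,s$ from Lemma 3.1.1, and put $f_0=f_1(0)$. We have
$$E_\lambda[r\,1\{Z\in I\}]=\int_If_1(z)\,E\,r(\lambda+V-az)\,dz .$$
Hence there are $\ell,L>0$, depending only on $f$, such that for $y\le\ell$ and every interval $I\subset[-y,y]$,
$$e^{-Ly}f_0|I|\,w\le E_\lambda[r\,1\{Z\in I\}]\le e^{Ly}f_0|I|\,w .\tag{3.5}$$

Put $Q=C_2(1+J)$, enlarging $C_2$ so that $\ell f_0C_2\ge3$. Let $n$ be the largest integer with $3^n\le\ell f_0Q$. Put $S_0=1/(8f_0Q)$, and for $1\le i\le n$ define
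$$y_i=2^{i-n}\ell,\qquad q_i=S_{i-1}e^{-Ly_i}/y_i,\qquad S_i=S_{i-1}+2q_iy_ie^{-Ly_i}=S_{i-1}(1+2e^{-2Ly_i}).$$
Since $S_i\le3^iS_0$ and $\sum_iy_i\le2\ell$,
$$\sum_iq_i\le\frac{3^nS_0}{\ell}\le\frac18,\qquad S_n\ge3^nS_0e^{-4L\ell}\ge\frac{\ell e^{-4L\ell}}{24}.\tag{3.6}$$

Step $i\le n$ has three parts.

- Hold mass $1/2$ at $0$ with direction $s$. This contributes at least $w/(2Q)$.
- Move mass $q_ir(t)$ from $0$ to each of the constant sites $y_i$ and $-y_i$. If $\beta=c_W(0,y_i)$, then $c_W(0,-y_i)=\beta-y_i$. By (3.5), the contribution is
$$-2q_iE_\lambda[r\,1\{\beta-y_i<Z<\beta\}]\ge-2f_0S_{i-1}w .$$
- For each $k<i$, hold the masses at $\pm y_k$ with directions $\mp1$. By (3.5), the contribution is
$$\sum_{k<i}2q_kE_\lambda[r\,1\{|Z|<y_k\}]\ge2f_0(S_{i-1}-S_0)w .$$

The total gain is at least $w/(2Q)-2f_0S_0w=w/(4Q)$. By (3.6), the mass at $0$ stays at least $3/4$.

At step $n+1$, keep the first and third parts, which together contribute at least $w/(4Q)+2f_0S_nw$. Put
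$$p=\min\{1/8,\ f_0\ell e^{-4L\ell}/(12C_1)\}.$$
Move mass $p$ from $0$ to $\xi$, and hold another mass $p$ at $0$ with direction $-\chi$. These operations contribute at least $-pR\ge-2f_0S_nw$.

At step $n+2$, move the masses at all the sites $\pm y_k$ back to $0$. The two moves for a given $k$ contribute at least $G^0_{-q_kr}+G^0_{q_kr}=0$. Again hold mass $1/2$ at $0$ with direction $s$.

This profitable scheme has length $n+2$ and transfers $p$, which depends only on $f$. Since $n\le\log_3(1+J)+C$, Lemma 3.4 completes the proof. ∎

The proof also shows that the factor 3 in Lemma 3.2 is optimal in every model satisfying Assumption A. A smaller factor would give a lower bound on $N$ exceeding the upper bound for large $J$.

The condition $J<\infty$ remains necessary if the improvements are required only under Pitman's original criterion.

**Proposition 3.1.1.** Suppose that Assumption A holds and that, for $W(x)=|x|$, $GPN_W(\xi,\psi;\lambda)\ge1/2$ for all $\lambda$. Then $J(\psi)<\infty$ implies $J(\xi)<\infty$. If $f_1$ is symmetric and unimodal, then $J(\xi)\le3J(\psi)+2E|U|$.

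*Proof.* Put $H=F_1-1/2$. Choose $\kappa\ge1$ and a concave non-decreasing function $\varphi$ with $\varphi(0)=0$ and $\varphi(|x|)\le|H(x)|\le\kappa\varphi(|x|)$. A multiple of $\min\{x,1\}$ will do. In the symmetric unimodal case, take $\varphi=H$ and $\kappa=1$.

Let $v(t,z)=\chi(t)\operatorname{sgn}(z-(\psi(t)+\xi(t))/2)$. Integrating (3.1) over $\lambda\in[0,T]$ gives
$$0\le E\int_U^{U+T}v(t,Z)\,dt\le\int_0^TEv(t,Z)\,dt+2E|U| .$$
The quantity $Ev(t,Z)=-2\chi H((\psi+\xi)/2)$ has the sign of $\psi^2-\xi^2$. If $|\xi|<|\psi|$, it is at most $2\kappa\varphi(|\psi|)$. Otherwise, by concavity, it is at most
$$-2\varphi\big((|\xi|-|\psi|)/2\big)\le\varphi(|\psi|)-\varphi(|\xi|).$$
In both cases it is at most $(2\kappa+1)\varphi(|\psi|)-\varphi(|\xi|)$. Let $T\to\infty$. ∎

We next return to the PNLEE from its improvements. Let $m_\lambda(t)$ be a conditional median of $Z$ given $D=t$. The truncations of the PNLEE constructed by Garg and Misra (2022) satisfy
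$$\psi(t)\text{ lies between }m_0\text{ and }m_\lambda(t)\quad\text{for every }\lambda\text{ and }P_\lambda\text{-almost every }t.\tag{3.7}$$

**Theorem 3.1.3.** Suppose that the PNLEE has a margin, as it does under Assumption A. If $\psi\ge m_0$ everywhere or $\psi\le m_0$ everywhere, then $N^*(\psi,m_0)\le3$. If in addition $\psi\not\equiv m_0$ and (3.7) holds, then $N^*(\psi,m_0)=3$.

*Proof.* Let $\psi\ge0$, let $G_s^0$ be a margin, and put $u=(1+s)/2$. Consider the following scheme.

| Weight | Sites | Directions |
|---|---|---|
| $(1-u)/5$ | $\psi,\psi,0,0$ | $+,-,-$ |
| $2u/5$ | $\psi,\psi,0,0$ | $+,-,+$ |
| $(4-2u)/5$ | $\psi,\psi,0,0$ | $-,-,+$ |
| $u/5$ | $\psi,0,0,0$ | $-,+,+$ |

The sums $\sum_jr_jd_{j,i}$ at the three steps are $(s-2)/5$, $(s-4)/5$ and $(s+4)/5$. Since $E\operatorname{sgn}Z=0$, each gain would equal $G_s^0/5$ if every threshold $c_W$ were replaced by $0$.

This replacement cannot increase a gain. For the moves, $0$ is the destination. For the three paths that stay at $\psi$ in the first step, the signed weight is $3(u-1)/5\le0$, and $\operatorname{sgn}(Z-\psi)\le\operatorname{sgn}Z$. So the scheme is profitable, and Lemma 3.3(b) applies. For $\psi\le0$, replace $s$ by $-s$ and reverse all directions.

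For the second assertion, again let $\psi\ge0$. Take $W(x)=\arctan|x|+2\cdot1\{x>0\}$, for which $c_W(a,b)=\min\{a,b\}$. Given any $h$, add the integrands in (3.1) for the steps from $\psi$ to $h$ and from $h$ to $0$.

- Where $h<0$, the sum is zero.
- Where $h>\psi$, it is $\operatorname{sgn}(Z-\psi)-\operatorname{sgn}Z\le0$.
- Where $0\le h\le\psi$, each non-zero term is $-\operatorname{sgn}(Z-c)$ with $c\le m_\lambda(D)$, by (3.7). Its conditional mean given $D$ is non-positive.

So the two steps cannot both be improvements. The choice $h=\psi$ excludes a chain of length one. For $\psi\le0$, use the loss $W(-x)$. ∎

In the normal model the margin conditions can be verified directly.

**Theorem 3.1.4.** Let $(Z_1,Z_2)$ be centred bivariate normal with standard deviations $\sigma_1,\sigma_2$ and correlation $\rho\in(-1,1)$, where $\rho\sigma_2\ne\sigma_1$.

(i) Suppose that, for some $\xi$ and one loss $W$, $GPN_W(\xi,\psi;\lambda)>1/2$ for all $\lambda$. Then $\psi$ has a margin. Thus Theorem 3.1.1(ii) covers every estimator from which a non-trivial chain starts.

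(ii) If $J(\psi)<\infty$, then $\psi$ has a margin, and a chain leads from $\psi$ to $\xi$ if and only if $J(\xi)<\infty$.

*Proof.* Assumption A holds with $a=1-\rho\sigma_2/\sigma_1$. Given $D=t$, the variable $Z$ is normal with constant variance and mean $b(\lambda-t)$, where $b=a\sigma_1^2/\operatorname{Var}U$.

(i) By (3.2), $G_\chi^\psi>0$ everywhere. For $j\ge1$, choose a set $E_j\subset[j,j+1]$ of positive measure on which $\psi$ is bounded, and put $s_j=\operatorname{sgn}(a)1_{E_j}$. As $\lambda\to\infty$,
$$G^\psi_{s_j}(\lambda)\sim P_\lambda[D\in E_j],\qquad P_\lambda[|D|\le j-1]=o(P_\lambda[D\in E_j]).$$
In particular, $G^\psi_{s_j}$ is positive outside a compact set. So $G^\psi_\chi+\eta_jG^\psi_{s_j}>0$ everywhere for some $\eta_j\in(0,1]$. Put $s=\sum_{j\ge1}2^{-j-1}(\chi+\eta_js_j)\in\mathcal S$. Then $G_s^\psi$ is positive and dominates $2^{-j-1}\eta_jG^\psi_{s_j}$ for every $j$. Hence it is a margin.

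(ii) Take $r$ from Lemma 3.1.1, applied to $\psi$. Put
$$M=2/|b|,\qquad \gamma=e^{-M-1}P[V<M,\ V-aZ>M+1]>0 .$$
Choose $T>M$ with $\int_T^\infty r\le\gamma/18$. Let $q=r1_{[T,\infty)}$ and $s=\hat q\,1\{|\psi|\le1\}\in\mathcal S$.

Suppose first that $\lambda\le T-M$. The function $s$ is non-zero exactly on $\{t>T:|\psi(t)|\le1\}$, which has positive measure. On this set, $b(\lambda-t)$ has the sign of $s(t)$ and modulus at least 2. Hence $G_s^\psi(\lambda)>0$.

If $\lambda\ge T-M$, then (3.4) gives $G^0_{\hat q}(\lambda)\ge\gamma r(\lambda)$. Therefore
$$G_s^\psi(\lambda)\ge G^0_{\hat q}(\lambda)-\|\hat q\|_\infty\big(R_{0,\psi}(\lambda)+P_\lambda[|\psi|>1]\big)\ge\gamma r(\lambda)/2 .$$

By continuity, there is $\gamma'>0$ with $G_s^\psi\ge\gamma'r\ge\gamma'R_{0,\psi}/9$ on $[0,\infty)$. So $\psi$ has a margin, and (2.2) gives $\Gamma(\psi,0)\le1+9/\gamma'$. By Theorems 3.1.1(iii) and 3.1.2, there are chains in both directions between $0$ and any estimator with finite $J$. Joining two such chains proves sufficiency. Conversely, a chain from $\psi$ to $\xi$ can be preceded by one from $0$ to $\psi$, and Theorem 3.1.2 then gives $J(\xi)<\infty$. ∎

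If $\rho\sigma_2=\sigma_1$, then $Z$ and $D$ are independent, and no equivariant estimator improves on $X_1$.

**Example 3.1.1.** In the model of Theorem 3.1.4, the restricted MLE is $X_1-b\max\{0,X_1-X_2\}$. It is nearer to $\theta_1$ than $X_1$ for every $W\in\mathcal W$ (Garg and Misra (2022), Example 3.1.1). We obtain the following conclusions.

(i) A chain of length three, and none shorter, leads from the restricted MLE back to $X_1$.

(ii) Let $T\ge1$ and $|K|\ge\sigma_1$. The estimator $X_1-K\,1\{X_2-X_1\le T\}$ is reached from $X_1$ in $\log_3T+O(1)$ steps, and this is optimal. The $O(1)$ term does not depend on $K$, so the final estimator can be arbitrarily inaccurate on any bounded range of $\lambda$.

(iii) For $\varepsilon\ne0$, however small, the estimator $X_1-\varepsilon$ is never reached from $X_1$ or from the restricted MLE. By Proposition 3.1.1, this is so even if only absolute error is used.

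**Example 3.1.2.** Let $Z_1$ and $Z_2$ be independent exponential variables with means $\sigma_1$ and $\sigma_2$. Assumption A holds. Three steps lead from the truncated estimator
$$\min\Big\{X_1-\sigma_1\ln2,\ X_2-\frac{\sigma_1\sigma_2}{\sigma_1+\sigma_2}\ln2\Big\}$$
back to the PNLEE $X_1-\sigma_1\ln2$. The restricted MLE $\min\{X_1,X_2\}$ exceeds $\theta_1$ almost surely, so its $B_\pi$ is identically one. By Corollary 3.1.1, every equivariant estimator can be approached from it in at most five steps.

### 3.2. Estimation of the Larger Location Parameter $\theta_2$

Now let $\delta_\psi=X_2-\psi(D)$. In the definitions, replace $\theta_1$, $Z$ and $F_1$ by $\theta_2$, $Z_2$ and $F_2$, and leave $D$ and $\lambda$ unchanged.

**Theorem 3.2.1.** Theorems 3.1.1–3.1.4, Corollary 3.1.1 and Proposition 3.1.1 hold for $\theta_2$, with the indices interchanged in Assumption A, in the symmetry condition, and in the condition $\rho\sigma_2\ne\sigma_1$.

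*Proof.* The vector $(-X_2,-X_1)$ has ordered locations $(-\theta_2,-\theta_1)$ and the same $D$ and $\lambda$. Estimating $\theta_2$ by $\psi$ under $W(x)$ is the same as estimating $-\theta_2$ by $-\psi$ under $W(-x)$. The class $\mathcal W$ is invariant under this reflection. ∎

**Example 3.2.1.** In the normal model with $\rho\sigma_1\ne\sigma_2$, the estimators $X_2-\xi(D)$ obtainable from $X_2$, or from the restricted MLE, are exactly those with $\int_0^\infty\min\{1,|\xi|\}<\infty$. In the exponential model, every equivariant estimator of $\theta_2$ can be approached from the restricted MLE $X_2$ in at most five steps.

## 4. Chains of Improvements for Restricted Scale Parameters

Let $X_i=\theta_iZ_i$, where $0<\theta_1\le\theta_2$ and $(Z_1,Z_2)$ has a known density on $(0,\infty)^2$. Equivariant estimators of $\theta_i$ have the form $\psi(X_2/X_1)X_i$ with $\psi>0$. The losses are $W(\ln(\delta/\theta_i))$ with $W\in\mathcal W$, which are all the bowl-shaped functions of $\delta/\theta_i$. We define $N$, $N^*$, $\Gamma$ and margins through the location model of $(\ln X_1,\ln X_2)$. The PNSEE is $X_i/m_{0,i}$, where $m_{0,i}$ is the median of $Z_i$.

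**Theorem 4.1.** For $i=1,2$, Theorem 3.1.1 and Corollary 3.1.1 hold for the estimation of $\theta_i$. Suppose further that $(\ln Z_i,\ln Z_{3-i})$ satisfies Assumption A, and put
$$J_i(\xi)=\int_1^\infty\big|F_i(1/\xi(t))-\tfrac12\big|\,\frac{dt}t .$$
Then $\xi(X_2/X_1)X_i$ can be approached from the PNSEE if and only if $J_i(\xi)<\infty$, and the least number of steps is $\log_3(1+J_i(\xi))+O(1)$. At most three steps lead exactly to the PNSEE from any equivariant estimator that always lies on the same side of it.

*Proof.* The logarithm of $\psi(X_2/X_1)X_i$ is the location equivariant estimator given by $t\mapsto-\ln\psi(e^t)$. Apply Sections 3.1 and 3.2, and change variables in $J$. ∎

**Example 4.1.** Let $Z_1$ and $Z_2$ be independent gamma variables with shapes $\alpha_1,\alpha_2$ and unit scale. Their logarithms are integrable and have smooth, positive, unimodal densities, so Assumption A holds. Write $\nu(\alpha)$ for the gamma median. Three steps lead from each of the improved estimators of Garg and Misra (2022),
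$$\min\Big\{\frac{X_1}{\nu(\alpha_1)},\frac{X_1+X_2}{\nu(\alpha_1+\alpha_2)}\Big\}\quad\text{and}\quad\max\Big\{\frac{X_2}{\nu(\alpha_2)},\frac{X_1+X_2}{\nu(\alpha_1+\alpha_2)}\Big\},$$
back to the corresponding PNSEE.

Since $\nu(\alpha)<\alpha$ (Chen and Rubin (1986)), the unbiased estimator $X_i/\alpha_i$ has $B_\pi\ge2F_i(\alpha_i)-1>0$. The same bound, with $i=1$, holds for the restricted MLE of $\theta_1$, which never exceeds $X_1/\alpha_1$. From each of these estimators, every equivariant estimator of the same parameter can be approached in a bounded number of steps.

**Example 4.2.** Let $Z_1$ and $Z_2$ be independent with densities $\alpha_iz^{\alpha_i-1}$ on $(0,1)$. Then $-\ln Z_i$ is exponential, and Assumption A holds. The estimators that can be approached from the PNSEE $2^{1/\alpha_i}X_i$ are those with
$$\int_1^\infty\min\{1,|\xi(t)-2^{1/\alpha_i}|\}\,\frac{dt}t<\infty .$$

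## 5. Concluding Remarks

Requiring a GPN improvement to hold for every parameter value and every bowl-shaped loss does not make it safe to repeat. Under Assumption A, repeated improvement of the PNLEE preserves only the tail condition $J<\infty$.

The results have three limits. They concern equivariant estimators only. When the final estimator has no margin, we prove approximation in a fixed number of steps rather than exact attainment. Finally, for a general initial estimator we have not determined where the least number of steps lies between $\log_3\Gamma$ and $\log_2\Gamma+5$.
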